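# The Optimal Worst-Case Rate of Deterministic Metric Proximal Methods for the Generalized Variational Inequality in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized variational inequality for a monotone operator $T$ and a closed convex set $\Omega$ in a reflexive Banach space, assuming that $T+N_\Omega$ is maximal monotone. We give an anchored method which, after $N$ metric proximal steps with parameters $r_1,\dots,r_N$, has residual at most $R/c_N$. Here $R$ is the distance from the starting point to the nonempty solution set, and $c_N>\frac12\sum r_n$ is an explicit number independent of the space. Among deterministic methods making $N$ such steps with parameters at most $r_1,\dots,r_N$, this worst-case bound is exactly optimal in every reflexive space that is not superreflexive. It is also the best bound valid throughout the class of uniformly convex and uniformly smooth spaces. In no infinite-dimensional reflexive space can such a method guarantee less than $R/\sum r_n$, which is the Hilbert space value. An inexact variant, with constant parameter and tolerances satisfying $\sum n^2\varepsilon_n<\infty$, keeps the rate $O(1/n)$. It converges strongly to the nearest solution when the norm is strictly convex and has the Kadec–Klee property.

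## 1. Introduction

Let $E$ be a real reflexive Banach space, $T:E\to2^{E^*}$ a monotone operator, and $\Omega\subset E$ a nonempty closed convex set. The generalized variational inequality GVI$(T,\Omega)$ asks for a point $x^*$ with

$$x^*\in\Omega,\qquad \exists u^*\in Tx^*:\ \langle u^*,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{1.1}$$

Its solution set $S^*$ is the set of zeros of $B=T+N_\Omega$, where $N_\Omega$ is the normal cone. If $v\in By$, then $y$ solves GVI$(T-v,\Omega)$, so $\|v\|$ is a natural *residual* at $y$. Given a starting point $x_0$, we write $R=\operatorname{dist}(x_0,S^*)$. We denote the duality mapping by $J$.

Ceng, Mastroeni, and Yao [1] combined the hybrid proximal method of Solodov and Svaiter [2], its Banach space version by Kamimura and Takahashi [3], and the outer approximations $\Omega_n\supset\Omega$ of [4].

*Algorithm 1.1* (CMY). Given $x_n$, find $y_n$ and $u_n\in Ty_n$ with

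$$\langle r_nu_n+(J+A)y_n-(J+A)x_n+e_n,\ y-y_n\rangle\ge-r_n\varepsilon_n\quad\forall y\in\Omega_n,$$

where $A$ is an auxiliary monotone map and $e_n,\varepsilon_n$ are errors. Let $x_{n+1}$ be the generalized projection of $x_0$ onto the intersection of $\Omega_n$ with two half-spaces.

Their strong convergence theorem concerns uniformly convex and uniformly smooth spaces. Among its hypotheses are paramonotonicity, pseudomonotonicity, and $D(T)\subset\Omega$, and it gives no rate. Ohsawa and Takahashi [5] proved strong convergence of a hybrid method built on the *metric proximal step*

$$v\in By,\qquad rv\in J(x-y), \tag{1.2}$$

with center $x$ and parameter $r>0$. This is the step used in the present paper.

In Hilbert space the speed of proximal methods is known exactly. The classical iteration has worst-case residual of order $n^{-1/2}$ [6]. Kim [7] and Lieder [8] showed that Halpern's anchoring [9], combined with a reflection, does better.

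*Algorithm 1.2* (Hilbert space). Make the step (1.2) with centers $x_1=x_0$ and

$$x_n=\frac1n\,x_0+\frac{n-1}{n}\,(y_{n-1}-rv_{n-1}),\qquad n\ge2.$$

This gives $\|v_n\|\le R/(rn)$, and Park and Ryu [10] proved that no deterministic method has a better guarantee. Halpern's iteration also has rate $O(1/n)$ for nonexpansive maps in normed spaces [11–13]. Those results cover accretive operators. They do not cover (1.2), because outside Hilbert space $x\mapsto y$ need not be nonexpansive.

It is therefore natural to ask how fast a proximal method can solve (1.1) in a Banach space, and how much the geometry of the space matters. For deterministic methods based on (1.2), we show that it changes the answer by a factor less than two. Put $\sigma_N=r_1+\dots+r_N$. Let $\mathcal E_N(E)R$ be the smallest residual that such a method can guarantee in $N$ steps with parameters at most $r_1,\dots,r_N$. We prove that every infinite-dimensional reflexive space satisfies

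$$\frac1{\sigma_N}\ \le\ \mathcal E_N(E)\ \le\ \frac1{c_N}\ <\ \frac2{\sigma_N}. \tag{1.3}$$

The numbers $c_n$ are defined in (3.1). For $r_n\equiv1$ they are given by

$$c_1=1,\qquad c_n=c_{n-1}+\frac12+\frac1{16c_{n-1}}.$$

The first inequality in (1.3) is an equality in Hilbert space. The second is an equality in every reflexive space that is not superreflexive, and in the limit for $\ell_p$ as $p\to\infty$ (Theorem 4.2). The upper bound is achieved by one explicit method for all spaces (Theorem 3.2). To our knowledge, no residual bound independent of the space was previously available for monotone operators.

We also obtain strong convergence of an inexact variant at the rate $O(1/n)$ (Theorem 3.5). It needs no projection step, smoothness of the norm, paramonotonicity, or pseudomonotonicity. Unlike [1], it requires the errors to decay at a prescribed speed.

Several ideas come from earlier work. The potential in Section 3 has the form used by Diakonikolas [14] in Hilbert space. The same averaging of the center was used for convex minimization in [15] and, with non-Euclidean norms, in [16]; those arguments rest on function values. The lower bounds use a resisting oracle in the sense of [17]. It is built by a modification of the Debrunner–Flor extension argument [18].

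## 2. Preliminaries

Throughout, $E$ is reflexive and

$$Jx=\{f\in E^*:\langle f,x\rangle=\|x\|^2=\|f\|^2\}.$$

Thus the second condition in (1.2) says that

$$\|x-y\|=r\|v\|,\qquad\langle v,x-y\rangle=r\|v\|^2. \tag{2.1}$$

A set of pairs in $E\times E^*$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ for any two of its members. The norm has the *Kadec–Klee property* if weak convergence together with convergence of the norms to the norm of the limit implies strong convergence. A space is *superreflexive* if it has an equivalent uniformly convex norm.

Our standing assumption is

**(H)** $B=T+N_\Omega$ is maximal monotone.

For maximal monotone $T$, this holds if $D(T)\subset\Omega$, since then $B=T$. By [19] it also holds if $D(T)\cap\operatorname{int}\Omega$ or $\Omega\cap\operatorname{int}D(T)$ is nonempty. Under (H), the set $S^*$ is closed and convex.

**Proposition 2.1** (see [19, 20]). *If $B$ is maximal monotone, then for all $x\in E$ and $r>0$ there is a pair $(y,v)$ satisfying (1.2). It is unique if $E$ is smooth and strictly convex.*

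**Proposition 2.2** (see [21]). *Let $Z_{n+1}\le(1-\gamma_n)Z_n+\gamma_n\delta_n+\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\delta_n\le0$, and $\eta_n\ge0$ is summable. Then $\limsup Z_n\le0$.*

**Proposition 2.3** (Dvoretzky; see [22]). *Let $X$ be an infinite-dimensional Banach space, $m\ge1$, and $K>1$. Some $m$-dimensional subspace of $X$ carries a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le K|v|$.*

**Proposition 2.4** (James, Schäffer–Sundaresan; see [23, Chapter 11]). *Suppose that $E$ is not superreflexive, and let $m\ge2$ and $\eta>0$. There are $f_1,\dots,f_m$ in the unit ball of $E^*$ and $z_1,\dots,z_m$ in the unit ball of $E$ with*

$$\langle f_i,z_k\rangle>1-\eta\quad(i\le k),\qquad\langle f_i,z_k\rangle<-1+\eta\quad(i>k).$$

Indeed, $E^*$ is not superreflexive, hence not $J$-convex. This means that the $f_i$ can be chosen with $\|\sum_{i\le k}f_i-\sum_{i>k}f_i\|>m-\eta$ for all $k$. One takes $z_k$ to norm this functional.

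Finally, the following identity is checked by expanding both sides.

**Lemma 2.5.** *Let $\alpha+\beta=1$, $y,y'\in E$, $v,v'\in E^*$, and $d=\beta y'-y$. Then*

$$\alpha\langle v,y\rangle=\alpha\beta\langle v',y'\rangle-\langle v-\beta v',d\rangle-\beta\langle v-v',y-y'\rangle. \tag{2.2}$$

## 3. Anchored proximal-type method and its convergence

Given positive numbers $r_n$, put $t_1=1$ and define recursively

$$t_n=\min\Big\{1,\frac{r_n}{4c_{n-1}}\Big\}\ \ (n\ge2),\qquad\alpha_n=\frac{2t_n}{1+t_n},\qquad c_n=\frac{(1+t_n)^2}{4t_n}\,r_n. \tag{3.1}$$

If $t_n<1$, then $c_n=(1+t_n)^2c_{n-1}$. If $t_n=1$ and $n\ge2$, then $c_n=r_n\ge4c_{n-1}$. In both cases

$$c_n\ge(1+t_n)^2c_{n-1},\qquad c_n\ge c_{n-1}+\frac{r_n}2. \tag{3.2}$$

Hence $c_n\ge(r_1+\sigma_n)/2$. For $r_n\equiv r$, summing the recursion gives

$$\frac{n+1}2\le\frac{c_n}r\le\frac{n+1}2+\frac{\log n}8 .$$

*Algorithm 3.1* (I). Take $y_0=x_0\in E$. For $n=1,2,\dots$, put

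$$x_n=\alpha_nx_0+(1-\alpha_n)y_{n-1},$$

and find $(y_n,v_n)$ with $v_n\in By_n$ and $r_nv_n\in J(x_n-y_n)$.

The algorithm is well defined by Proposition 2.1.

**Theorem 3.2.** *Assume* (H). *For every $n\ge1$, Algorithm* (I) *satisfies*

$$\langle v_n,y_n-x_0\rangle+c_n\|v_n\|^2\le0. \tag{3.3}$$

*Consequently,*

$$\langle v_n,y_n-x\rangle\le\frac{\|x-x_0\|^2}{4c_n}\qquad\forall x\in E, \tag{3.4}$$

*and, if $S^*\ne\varnothing$,*

$$\|v_n\|\le\frac R{c_n}. \tag{3.5}$$

*Proof.* Translate so that $x_0=0$. Write $g_n=\langle v_n,y_n\rangle$, $\beta_n=1-\alpha_n$, and $d_n=x_n-y_n=\beta_ny_{n-1}-y_n$.

If $t_n=1$, in particular if $n=1$, then $x_n=0$ and $c_n=r_n$. So (2.1) gives $g_n=-c_n\|v_n\|^2$.

Now let $t_n<1$, and assume (3.3) for $n-1$. We drop the index $n$ from $t,\alpha,\beta,r$, so that $c_{n-1}=r/(4t)$. By (2.2), monotonicity, and (2.1),

$$g_n\le-\frac r\alpha\|v_n\|^2+\beta\Big(\frac r\alpha\|v_n\|\,\|v_{n-1}\|-\frac r{4t}\|v_{n-1}\|^2\Big).$$

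Maximizing over $\|v_{n-1}\|$ shows that the bracket is at most $rt\alpha^{-2}\|v_n\|^2$. Moreover,

$$\frac1\alpha-\frac{\beta t}{\alpha^2}=\frac{1+t}{2t}-\frac{(1-t)(1+t)}{4t}=\frac{(1+t)^2}{4t}.$$

Therefore $g_n\le-c_n\|v_n\|^2$, which proves (3.3).

It follows that

$$\langle v_n,y_n-x\rangle\le\|x\|\,\|v_n\|-c_n\|v_n\|^2\qquad\forall x\in E.$$

The right side is at most $\|x\|^2/(4c_n)$, which gives (3.4). For $x\in S^*$ the left side is nonnegative by monotonicity, which gives (3.5). □

*Remark 3.3.* Without the anchor there is no rate independent of the space. In $\ell_\infty^N$, let $v_n$ be the $n$th coordinate functional. Let $d_n$ have its first $n$ coordinates equal to $1$ and the others equal to $0$. Put $y_0=0$ and $y_n=y_{n-1}-d_n$.

Then $v_n\in Jd_n$, and $\langle v_n-v_j,y_n-y_j\rangle=n-j-1\ge0$ for $j<n$. Also $\langle v_n,y_n-z\rangle=0$ for $z=-(1,\dots,1)$. Extend the pairs $(y_n,v_n)$ and $(z,0)$ to a maximal monotone operator. We obtain a run of the iteration $x_n=y_{n-1}$ with $r_n\equiv1$, $R\le1$, and $\|v_n\|=1$ for all $n\le N$.

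A somewhat heavier anchor yields strong convergence, also in the presence of errors.

*Algorithm 3.4* (II). Fix $r>0$, $\lambda\in(0,1)$, and tolerances $\varepsilon_n\ge0$. Put $s_n=1+\lambda(n-1)$ and $y_0=x_0$. For $n\ge1$, let

$$x_n=\frac1{s_n}x_0+\Big(1-\frac1{s_n}\Big)y_{n-1}.$$

Find $y_n\in\Omega$, $u_n\in Ty_n$, and $v_n\in E^*$ such that

$$\langle u_n-v_n,y-y_n\rangle\ge-\varepsilon_n\quad\forall y\in\Omega, \tag{3.6}$$

$$\frac1{2r}\|x_n-y_n\|^2+\frac r2\|v_n\|^2-\langle v_n,x_n-y_n\rangle\le\varepsilon_n. \tag{3.7}$$

For $\varepsilon_n=0$ these conditions reduce to (1.2), so they can always be met.

**Theorem 3.5.** *Assume* (H) *and $\Delta:=\big(r\sum_{n\ge1}(n+1)^2\varepsilon_n\big)^{1/2}<\infty$. Then Algorithm* (II) *has the following properties.*

(a) *If $S^*=\varnothing$, then $\|y_n\|\to\infty$.*

(b) *If $S^*\ne\varnothing$, then*

$$\|v_n\|\le\frac{2R+3\Delta}{rs_n},\qquad rs_n\|v_n\|\to R,\qquad\|y_n-x_0\|\to R,$$

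*and every weak accumulation point of $\{y_n\}$ is a solution nearest to $x_0$. If, in addition, $E$ is strictly convex and has the Kadec–Klee property, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique nearest solution.*

*Proof.* Translating, and replacing $T,u_n,v_n,\varepsilon_n$ by their multiples by $r$, we may assume that $x_0=0$ and $r=1$. Define $g_n$ and $d_n$ as before, put $\varepsilon_0=0$, and set

$$b_n=s_n\|v_n\|,\qquad\rho_n=\|y_n\|,\qquad\gamma_n=\frac{1-\lambda}{s_n},\qquad W_n=s_ng_n+\frac12b_n^2.$$

From (3.6) and the monotonicity of $T$ we have

$$\langle v_n-v_{n-1},y_n-y_{n-1}\rangle\ge-\varepsilon_n-\varepsilon_{n-1}\qquad(n\ge2),$$

$$\langle v_n-q,y_n-x\rangle\ge-\varepsilon_n\qquad\text{whenever }q\in Bx. \tag{3.8}$$

By (3.8) and maximality, if $v_n\to0$ and $y_n\to p$ weakly along a subsequence, then $p\in S^*$.

*Step 1: the basic estimate.* Apply (2.2) with $\alpha=1/s_n$ and $\beta=1-\alpha$. Use (3.7) and

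$$\beta\langle v_{n-1},d_n\rangle\le\tfrac12\beta^2\|v_{n-1}\|^2+\tfrac12\|d_n\|^2 .$$

After multiplication by $s_n^2$, this gives

$$W_n\le(s_n-1)g_{n-1}+\tfrac12(s_n-1)^2\|v_{n-1}\|^2+\eta_n,\qquad\eta_n:=s_n^2(2\varepsilon_n+\varepsilon_{n-1}).$$

For $n=1$ the first two terms on the right are absent. Since $s_{n+1}-1=(1-\gamma_n)s_n$, we obtain

$$W_1\le\eta_1,\qquad W_{n+1}\le(1-\gamma_n)\Big(W_n-\frac{\gamma_n}2b_n^2\Big)+\eta_{n+1}. \tag{3.9}$$

In particular, $W_n\le\eta:=\sum_k\eta_k\le3\Delta^2$.

It follows that $\frac12b_n^2\le\eta+b_n\rho_n$. If a subsequence of $\{y_n\}$ is bounded, then $b_n$ is bounded along it. Hence $v_n\to0$ along it, and $S^*\ne\varnothing$. This proves (a).

*Step 2: the rate.* Let $S^*\ne\varnothing$. Taking $q=0$ in (3.8) gives $g_n\ge-R\|v_n\|-\varepsilon_n$. Therefore

$$W_n+\tfrac12R^2\ge\tfrac12(b_n-R)^2-s_n\varepsilon_n. \tag{3.10}$$

As $2s_n\varepsilon_n\le\eta$, we get $(b_n-R)^2\le R^2+3\eta$, and so $b_n\le2R+3\Delta$.

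By (3.7), $\|d_n\|\le\|v_n\|+\sqrt{2\varepsilon_n}$. Since $s_n\sqrt{\varepsilon_n}\to0$,

$$\rho_n\le\Big(1-\frac1{s_n}\Big)\rho_{n-1}+\frac{b_n+o(1)}{s_n}. \tag{3.11}$$

Thus $\{y_n\}$ is bounded, and its weak accumulation points lie in $S^*$. Weak lower semicontinuity of the norm gives $\liminf\rho_n\ge R$.

*Step 3: convergence.* Put

$$Z_n=W_n+\tfrac12R^2+(1-\lambda)R(\rho_{n-1}-R).$$

By (3.9), (3.11), and the boundedness of $\{b_n\}$,

$$\begin{aligned}Z_{n+1}-Z_n&\le-\gamma_n\big[W_n+\tfrac12b_n^2-Rb_n+R\rho_{n-1}+o(1)\big]+\eta_{n+1}\\&=-\gamma_n\big[Z_n+\tfrac12(b_n-R)^2+\lambda R(\rho_{n-1}-R)+o(1)\big]+\eta_{n+1}.\end{aligned}$$

Since $\liminf\rho_n\ge R$, Proposition 2.2 yields $\limsup Z_n\le0$. On the other hand, (3.10) shows that $Z_n\ge\frac12(b_n-R)^2-o(1)$. Hence $b_n\to R$.

Now (3.11) and Proposition 2.2 give $\rho_n\to R$. Every weak accumulation point is therefore a solution of norm $R$. If $E$ is strictly convex, there is only one such solution, and $\{y_n\}$ converges weakly to it. The Kadec–Klee property makes the convergence strong. Finally, $x_n-y_n\to0$. □

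## 4. Optimality of the method

*Definition 4.1.* Fix $r_1,\dots,r_N>0$. A *deterministic proximal method* is a rule that, for $n=1,\dots,N$, chooses a center $x_n\in E$ and a parameter $\tilde r_n\in(0,r_n]$ as arbitrary functions of the previous answers. It then receives as answer a pair $(y_n,v_n)$ with

$$v_n\in By_n,\qquad\tilde r_nv_n\in J(x_n-y_n).$$

Its *guarantee* is the supremum of $\min_{n\le N}\|v_n\|$ over all maximal monotone $B$ with a zero in the closed unit ball, and over all admissible answers. We denote by $\mathcal E_N(E)$ the infimum of the guarantees of all such methods.

The normalization $x_0=0$, $R=1$ loses nothing, because $B$ may be replaced by $R^{-1}B(x_0+R\,\cdot)$. In particular, the competing methods may know $R$ and $N$, which Algorithm (I) does not use. In smooth and strictly convex spaces the answers are uniquely determined by $B$.

**Theorem 4.2.** *Let $r_1,\dots,r_N>0$, and let $E$ be reflexive. Then $\mathcal E_N(E)\le1/c_N$, and the following statements hold.*

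(a) *If $E$ is not superreflexive, or if $E=\ell_\infty^m$ with $m\ge N(N+1)$, then $\mathcal E_N(E)=1/c_N$.*

(b) *For $1<p<\infty$, we have $\mathcal E_N(\ell_p)\ge N^{-2/p}/c_N$. Hence the supremum of $\mathcal E_N$ over all uniformly convex and uniformly smooth spaces is $1/c_N$.*

(c) *If $E$ is infinite-dimensional, then $\mathcal E_N(E)\ge1/\sigma_N$. Equality holds if $E$ is also a Hilbert space.*

The upper bound is (3.5). For the lower bounds we construct the answers one at a time and choose the operator afterwards.

**Lemma 4.3.** *Let $\Gamma>0$. Suppose that against every method one can produce a monotone set of answers with*

$$\tilde r_nv_n\in J(x_n-y_n),\qquad\langle v_n,y_n\rangle\ge-\Gamma\qquad(n\le N),$$

*and then find $z\in E$ with $\|z\|\le1$ and $\langle v_n,z\rangle\ge\Gamma$ for all $n$. Then $\mathcal E_N(E)\ge\Gamma$.*

*Proof.* Since $\langle v_n,y_n+z\rangle\ge0$, the set remains monotone when $(-z,0)$ is added. By Zorn's lemma it lies in the graph of a maximal monotone operator $B$. The answers are admissible for $B$, and $0\in B(-z)$. Moreover, $\|v_n\|\ge\langle v_n,z\rangle\ge\Gamma$ for all $n$. □

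The next lemma produces one answer. Let $\Sigma_k$ be the simplex of probability vectors $\theta=(\theta_0,\dots,\theta_k)$.

**Lemma 4.4.** *Let $\Gamma>0$ and $k\ge0$. Let $\{(y_j,v_j):1\le j\le k\}$ be monotone, with $\langle v_j,y_j\rangle\ge-\Gamma$. Let $x\in E$ and $r>0$, and let $e\in E^*$ vanish at $x,y_1,\dots,y_k$. For a continuous function $\tau:\Sigma_k\to[0,\infty)$, put*

$$w(\theta)=\sum_{j=1}^k\theta_jv_j,\qquad v(\theta)=w(\theta)+\tau(\theta)e.$$

*Suppose that*

$$\tau(\theta)\langle e,d\rangle\le\Gamma\theta_0^2\qquad\text{whenever }rv(\theta)\in Jd. \tag{4.1}$$

*Then there are $\theta\in\Sigma_k$ and $y\in E$ such that $v=v(\theta)$ satisfies*

$$rv\in J(x-y),\qquad\langle v,y\rangle\ge-\Gamma,\qquad\langle v-v_j,y-y_j\rangle\ge0\quad(1\le j\le k).$$

*Proof.* For $\theta\in\Sigma_k$ and $d\in E$, write $v=v(\theta)$, $w=w(\theta)$, and $y=x-d$. Define

$$h_0=\langle v,y\rangle+\Gamma,\qquad h_j=\langle v-v_j,y-y_j\rangle\quad(1\le j\le k).$$

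Put $g_j=\langle v_j,y_j\rangle$. Because $e$ vanishes at $x$ and at the $y_j$,

$$\sum_{j=0}^k\theta_jh_j=\theta_0\Gamma-\tau(\theta)\langle e,d\rangle+\sum_{j=1}^k\theta_jg_j-\sum_{i,j=1}^k\theta_i\theta_j\langle v_i,y_j\rangle.$$

Monotonicity gives $\langle v_i,y_j\rangle+\langle v_j,y_i\rangle\le g_i+g_j$. So the double sum is at most $(1-\theta_0)\sum_{j\ge1}\theta_jg_j$. Since $\sum_{j\ge1}\theta_jg_j\ge-(1-\theta_0)\Gamma$, condition (4.1) yields

$$\sum_{j=0}^k\theta_jh_j\ge\Gamma\theta_0^2-\tau(\theta)\langle e,d\rangle\ge0\qquad\text{if }rv(\theta)\in Jd. \tag{4.2}$$

Let $F=\operatorname{span}\{e,v_1,\dots,v_k\}$. The $h_j$ depend on $d$ only through the functional $\delta\in F^*$ that $d$ induces, and they are continuous in $(\theta,\delta)$. Put

$$D(\theta)=\{\delta\in F^*:\|\delta\|\le r\|v(\theta)\|,\ \delta(v(\theta))=r\|v(\theta)\|^2\}.$$

These sets are nonempty and convex, they lie in a fixed closed ball $Q$ of $F^*$, and $D$ has closed graph. By the Hahn–Banach theorem and reflexivity, every $\delta\in D(\theta)$ is induced by some $d\in E$ with $rv(\theta)\in Jd$.

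Apply Kakutani's fixed point theorem on $\Sigma_k\times Q$ to the map

$$(\theta,\delta)\mapsto\Big(\operatorname*{arg\,min}_{\theta'\in\Sigma_k}\sum_j\theta_j'h_j(\theta,\delta)\Big)\times D(\theta).$$

At a fixed point, $\min_jh_j=\sum_j\theta_jh_j$. This is nonnegative by (4.2). □

For $\kappa\in(0,1]$, say that $E$ has *property $P(N,\kappa)$* if the following is possible. Subspaces $X_1,\dots,X_N\subset E$ of dimension at most $N$ are presented one after another. After seeing $X_n$, one chooses $e_n\in E^*$ with $\|e_n\|\le1$ that vanishes on $X_n$. At the end, some $z\in E$ with $\|z\|\le1$ satisfies $\langle e_n,z\rangle\ge\kappa$ for all $n$.

**Proposition 4.5.** *If $E$ has property $P(N,\kappa)$, then $\mathcal E_N(E)\ge\kappa^2/c_N$.*

*Proof.* Put $\Gamma=\kappa^2/c_N$ and $a_n=\sqrt{\Gamma/c_n}$. The $a_n$ decrease. We construct answers as in Lemma 4.3 such that $v_n$ is a nonnegative combination of $e_1,\dots,e_n$ with coefficient sum $\mu_n\ge a_n$.

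At step $n$, present $X_n=\operatorname{span}\{x_n,y_1,\dots,y_{n-1}\}$ and obtain $e_n$. We apply Lemma 4.4 with $k=n-1$, $x=x_n$, $r=\tilde r_n$, $e=e_n$, and

$$\tau(\theta)=\Big(a_n-\sum_{j=1}^{n-1}\theta_j\mu_j\Big)_+ .$$

Every $v(\theta)$ has the required form, so only (4.1) needs to be checked.

We may assume $\tau(\theta)>0$. Then the coefficient sum of $v(\theta)$ equals $a_n$. Thus $\|v(\theta)\|\le a_n$ and $\langle e_n,d\rangle\le r_na_n$. For $n=1$ we have $\theta_0=1$, and $\tau(\theta)\langle e_1,d\rangle\le r_1a_1^2=\Gamma$.

For $n\ge2$, (3.2) gives $\mu_j\ge a_{n-1}\ge(1+t_n)a_n$ for $j<n$. Hence, by (3.1),

$$\begin{aligned}\tau(\theta)\langle e_n,d\rangle&\le r_na_n^2\big(1-(1-\theta_0)(1+t_n)\big)\\&=\Gamma\,\frac{4t_n}{(1+t_n)^2}\big((1+t_n)\theta_0-t_n\big)\\&=\Gamma\,(2\alpha_n\theta_0-\alpha_n^2)\le\Gamma\theta_0^2.\end{aligned}$$

This completes the construction. The vector $z$ supplied by $P(N,\kappa)$ satisfies $\langle v_n,z\rangle\ge\kappa a_N=\Gamma$ for all $n$, and Lemma 4.3 applies. □

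*Proof of Theorem 4.2.* We treat four cases.

*Case 1: $E=\ell_p$ with $1<p<\infty$, or $E=\ell_\infty^m$ with $m\ge N(N+1)$.* Fix $N$ disjoint blocks of $N+1$ coordinates. Since $\dim X_n\le N$, some unit functional $e_n$ supported on the $n$th block vanishes on $X_n$. Let $z_n$ be a unit vector supported on that block with $\langle e_n,z_n\rangle=1$.

The vector $z=N^{-1/p}\sum z_n$ shows that $P(N,N^{-1/p})$ holds, with $1/p=0$ for $\ell_\infty^m$. Proposition 4.5 gives (b) and the assertion on $\ell_\infty^m$.

*Case 2: $E$ is not superreflexive.* Fix $\eta\in(0,1/2)$ and an integer $M\ge(1+1/\eta)^N$. By comparison of volumes, among any $M+1$ points in the unit ball of a space of dimension at most $N$, two are within distance $2\eta$. Take $f_i$ and $z_k$ from Proposition 2.4 with $m=M^N+1$.

We maintain an integer interval, initially $[1,m]$, which has length $M^{N-n+1}$ when $X_n$ is presented. Among its $M+1$ equally spaced points there are $j<l$ such that the restriction of $\frac12(f_j-f_l)$ to $X_n$ has norm at most $\eta$. Let $h$ be a norm-preserving extension of this restriction, and put

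$$e_n=\frac{\frac12(f_j-f_l)-h}{1+\eta}.$$

Then $\|e_n\|\le1$ and $e_n$ vanishes on $X_n$. Continue with the interval $[j,j+M^{N-n}]\subset[j,l]$.

The last interval has the form $[k,k+1]$, and $j\le k<l$ holds for the pair chosen at every stage. Therefore $\langle e_n,z_k\rangle\ge(1-2\eta)/(1+\eta)$ for all $n$. Applying Proposition 4.5 and letting $\eta\to0$ proves (a).

*Case 3: $E$ is infinite-dimensional.* Fix $\epsilon\in(0,1/N)$, and put

$$a_0=\frac{1-N\epsilon}{\sigma_N},\qquad a_n=(1-n\epsilon)a_0,\qquad\Gamma=a_N=\sigma_Na_0^2,$$

$$\zeta_n=\sqrt{r_n/\sigma_N},\qquad L_n=\sqrt{\Gamma/r_n}=a_0/\zeta_n,\qquad L=\sum_{n=1}^NL_n.$$

Choose $\xi>0$ with $\xi L\le\epsilon\min_nL_n$. By Proposition 2.3, there is a $2N$-dimensional subspace $F\subset E^*$ with an inner product $(\cdot|\cdot)$ whose norm satisfies

$$|v|\le\|v\|\le(1+\xi^2)^{1/4}|v|\qquad(v\in F).$$

Suppose that $v\in F$ and $rv\in Jd$. Define $\delta\in F$ by $\langle u,d\rangle=r(u|\delta)$ for $u\in F$. By (2.1), $|\delta|^2\le(1+\xi^2)|v|^2$ and $(v|\delta)\ge|v|^2$. Thus

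$$|\delta-v|\le\xi|v|. \tag{4.3}$$

At step $n$, choose $e_n\in F$ with $|e_n|=1$ that is orthogonal to $e_1,\dots,e_{n-1}$ and vanishes at $x_n,y_1,\dots,y_{n-1}$. This is possible because there are only $2n-1$ linear conditions. On the span of the vectors chosen so far, let $\mu$ be the linear functional with $\mu(e_i)=\zeta_i$. We construct answers as in Lemma 4.3 such that

$$v_n\in\operatorname{span}\{e_1,\dots,e_n\},\qquad\mu(v_n)\ge a_n,\qquad|v_n|\le L_1+\dots+L_n. \tag{4.4}$$

Use Lemma 4.4 with $k=n-1$, $x=x_n$, $r=\tilde r_n$, $e=e_n$, and

$$\tau(\theta)=\frac{\big(a_n-\mu(w(\theta))\big)_+}{\zeta_n}.$$

Since $\mu(w(\theta))\ge(1-\theta_0)a_{n-1}$, we have $\tau(\theta)\le L_n(\theta_0-\epsilon)_+$. So every $v(\theta)$ satisfies (4.4).

If $\tau(\theta)>0$ and $\tilde r_nv(\theta)\in Jd$, then $\theta_0>\epsilon$, and (4.3) gives

$$\langle e_n,d\rangle\le r_n\big(\tau(\theta)+\xi L\big)\le r_nL_n\theta_0.$$

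Hence $\tau(\theta)\langle e_n,d\rangle\le r_nL_n^2\theta_0^2=\Gamma\theta_0^2$, which is (4.1).

At the end, $\sum\zeta_n^2=1$ implies $|\mu(v)|\le|v|\le\|v\|$. So $\mu$ extends to an element $z$ of the unit ball of $E^{**}=E$, and $\langle v_n,z\rangle\ge a_N=\Gamma$. Lemma 4.3 gives $\mathcal E_N(E)\ge(1-N\epsilon)^2/\sigma_N$. Let $\epsilon\to0$.

*Case 4: $E$ is a Hilbert space.* It remains to prove $\mathcal E_N(E)\le1/\sigma_N$. We use Algorithm 1.2 with variable parameters: $x_1=0$ and $x_n=\beta_n(y_{n-1}-r_nv_{n-1})$, where $\beta_n=\sigma_{n-1}/\sigma_n$. Then

$$\beta_ny_{n-1}-y_n=r_n(v_n+\beta_nv_{n-1}).$$

With $\alpha=r_n/\sigma_n$, identity (2.2) and monotonicity give

$$\langle v_n,y_n\rangle+\sigma_n\|v_n\|^2\le\beta_n\big(\langle v_{n-1},y_{n-1}\rangle+\sigma_{n-1}\|v_{n-1}\|^2\big).$$

The left side is zero for $n=1$, hence nonpositive for all $n$. As in the proof of (3.5), we conclude that $\|v_N\|\le1/\sigma_N$. □

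*Remark 4.6.* The constant in the gap estimate (3.4) is also optimal in the spaces of Theorem 4.2(a). Indeed, the answers in Proposition 4.5 satisfy $\langle v_n,y_n+2z\rangle\ge\kappa^2/c_N$ for every $n\le N$. For comparison, (3.4) with $x_0=0$ bounds $\langle v_N,y_N-x\rangle$ by $1/c_N$ for all $\|x\|\le2$.

*Remark 4.7.* The lower bounds concern deterministic methods that learn about $B$ only through (1.2). They do not address randomized methods, or the different subproblem of Algorithm 1.1. We have not determined the exact value of $\mathcal E_N(\ell_p)$ for a fixed finite $p\ne2$.

## 5. Application

We apply Algorithm (I) to convex-concave saddle point problems. Let $\Omega_1$ and $\Omega_2$ be nonempty closed convex subsets of reflexive spaces $E_1$ and $E_2$. Let $\Phi:\Omega_1\times\Omega_2\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second.

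**Theorem 5.1.** *Let $\alpha_n$ and $c_n$ be given by (3.1), and fix $(p_0,q_0)\in E_1\times E_2$. For $n\ge1$, put*

$$(\bar p_n,\bar q_n)=\alpha_n(p_0,q_0)+(1-\alpha_n)(p_{n-1},q_{n-1}),$$

*and let $(p_n,q_n)$ be a saddle point on $\Omega_1\times\Omega_2$ of*

$$\Phi(p,q)+\frac1{2r_n}\|p-\bar p_n\|^2-\frac1{2r_n}\|q-\bar q_n\|^2.$$

*Such points exist, and for all $(p,q)\in\Omega_1\times\Omega_2$,*

$$\Phi(p_n,q)-\Phi(p,q_n)\le\frac{\|p-p_0\|^2+\|q-q_0\|^2}{4c_n}.$$

*Proof.* Give $E=E_1\times E_2$ the norm $(\|p\|^2+\|q\|^2)^{1/2}$. Extend $\Phi(\cdot,q)$ and $-\Phi(p,\cdot)$ by $+\infty$ outside their domains. The operator

$$B(p,q)=\partial\big(\Phi(\cdot,q)\big)(p)\times\partial\big(-\Phi(p,\cdot)\big)(q),\qquad(p,q)\in\Omega_1\times\Omega_2,$$

is maximal monotone [24]. Since $J$ is the subdifferential of $\frac12\|\cdot\|^2$, the saddle points in the statement are exactly the points $y_n$ allowed in Algorithm (I). They exist by Proposition 2.1.

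Adding the two subgradient inequalities gives

$$\Phi(p_n,q)-\Phi(p,q_n)\le\langle v_n,y_n-(p,q)\rangle.$$

The result follows from (3.4). □

This estimate holds for the last iterate, and its constant depends neither on the dimension nor on the norms. Taking $E_2=\{0\}$ and $r_n\equiv r$ covers the minimization of a lower semicontinuous convex function $\varphi:\Omega_1\to\mathbb R$, with

$$\varphi(p_n)-\varphi(p)\le\frac{\|p-p_0\|^2}{2r(n+1)}\qquad\forall p\in\Omega_1.$$
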